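\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}\def\Z{\mathbb Z}\def\N{\mathbb N}
\def\F{\mathcal F}\def\W{\mathcal W}
\def\eps{\varepsilon}

\begin{document}
\title{\bf A Complexity Dichotomy\\ for Degree Sequence Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em degree sequence optimization} each vertex of a graph pays a cost $f$ of its degree in a subgraph, and a cheapest subgraph is sought. We prove that for every fixed rational polynomial $f$ this problem is either polynomial time solvable or NP-hard, and give a criterion separating the two cases. The same holds for every integer function with values given in unary, and for every finite family of functions with finite domains, where the criterion is decidable. No edge weights or auxiliary functions are assumed.
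\end{abstract}

\section{Introduction}

Let $H=(V,F)$ be a simple graph on $n$ vertices and let $f:\N\to\Z$, where $\N:=\{0,1,\dots\}$. Subgraphs $G\subseteq H$ are spanning, and $d_v(G)$ is the degree of $v$ in $G$. Each fixed function $f$ defines a computational problem.

\medskip\noindent{\bf Degree Sequence Optimization.} Given $H$ and the values $f(0),\dots,f(n-1)$, solve
$${\bf DSO}(f):\quad \min\Big\{\sum_{v\in V}f(d_v(G))\ :\ G\subseteq H\Big\}\ .$$

For convex $f$ the problem reduces to matching \cite{AS,DO}. Meunier and Onn \cite{MO}, who use the equivalent maximization form, studied how its complexity depends on the polynomial $f$. They proved hardness for a cubic whose coefficients grow with $n$, and left the quadratic case open. Onn \cite{Onn} then solved the problem for all concave $f$ by submodular minimization, which settles the quadratics. Beyond degree two, similar functions can behave very differently.

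\begin{example}\label{ex}{\bf Three functions.}
The problem is polynomial time solvable for $x(x-1)(x-4)$ and NP-hard for $x(x-2)(x-4)$. It is polynomial time solvable for the function with values $0,1,0,-1,-1,-1,\dots$, although its first four values are proportional to those of the hard cubic.
\end{example}

Here we classify all functions. In Definition \ref{wild} we divide them into {\em tame} and {\em wild} ones, and we prove the following.

\begin{theorem}\label{main}
Let $f:\N\to\Z$. If $f$ is tame then DSO$(f)$ is solvable in time polynomial in $n$ and $\max_{i<n}|f(i)|$. If $f$ is wild then DSO$(f)$ is NP-hard, already over graphs of bounded degree. In particular, for every rational polynomial $f$, the problem is polynomial time solvable or NP-hard.
\end{theorem}

We also allow different functions at different vertices. A {\em degree function} is a function on $\N$ or on some $\{0,\dots,d\}$, integer valued unless stated otherwise. For a family $\F$ of degree functions, an instance of DSO$(\F)$ assigns to each vertex some $f_v\in\F$ defined on $0,\dots,d_v(H)$.

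\begin{theorem}\label{finite}
Let $\F$ be a finite family of degree functions with finite domains. Then DSO$(\F)$ is polynomial time solvable if $\F$ is tame and NP-hard if $\F$ is wild. It is decidable which case holds.
\end{theorem}

In both theorems the exponent of the running time may depend on the fixed functions.

The closest earlier classifications concern lists of allowed degrees. Finding a subgraph obeying such lists is tractable if no list skips two consecutive integers, and hard in general \cite{Cor,Lov}. The edge weighted version was solved by Dudycz and Paluch \cite{DP}, see also Kobayashi \cite{Kob} and Shao and Xu \cite{SX}, and classified over subcubic graphs by Shao and \v Zivn\'y \cite{SZ}. For general relations on the edges at a vertex see \cite{Fed,KKR}. The dichotomy for Boolean valued constraints \cite{CCJK} does not apply here, since an edge occurs in only two terms. The main difficulty is the absence of edge weights. A part of $f$ that would cause hardness under suitable weights may be harmless, because no graph can produce those weights.

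In Section \ref{criterion} we state the criterion, and in Section \ref{hardness} we prove hardness. In Sections \ref{levels} and \ref{thresholds} we use linear programming to discard the harmless parts of the functions of a tame instance. In Section \ref{thin} we show that what remains is close to a weighted general factor problem, with one extra kind of term. In Section \ref{networks} we eliminate these terms, and in Section \ref{end} we conclude.

\section{Tame and wild functions}\label{criterion}

The {\em increments} of a degree function $f$ are the numbers $\delta_i:=f(i)-f(i-1)$. A {\em window} of $f$ of {\em arity} $k$ is a function $x\mapsto f(x+j)$ on $\{0,\dots,k\}$. A family is {\em hereditary} if it contains all windows of its members. We first pass to a hereditary family. For $k\in\N$ let
$$f_{[k]}(x)\ :=\ \min\{f(y)+k(x-y):0\le y\le x\}\ ,$$
so that $f_{[k]}(x)=\min\{f(x),f_{[k]}(x-1)+k\}$ for $x\ge1$, and let $f_{[\infty]}:=f$. Given $\F$, let $K$ be the least $k\in\N$ such that all increments of all $f_{[k]}$, $f\in\F$, are at least $-k$, with $K:=\infty$ if there is none. Let $\F^*$ be the family of windows of the functions $f_{[K]}$.

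\begin{proposition}\label{hereditary}
DSO$(\F)$ reduces to DSO$(\F^*)$ over the same graph. For every finite $\W\subseteq\F^*$, DSO$(\W)$ reduces to DSO$(\F)$ over graphs of bounded degree.
\end{proposition}
\begin{proof}
For the first claim assume $K<\infty$. Then $f_{[K]}\le f$ and all increments of $f_{[K]}$ are in $[-K,K]$. If $f_{[K]}(x)<f(x)$ then $f_{[K]}(x)=f_{[K]}(x-1)+K$, so deleting an edge at a vertex where the two costs differ does not increase the total new cost. Repeating this turns an optimum for the new costs into an optimum for the old costs of the same value.

Call $k$ {\em available} if instances of bounded degree which may also have leaves of cost $-kx$ reduce to DSO$(\F)$ over graphs of bounded degree. The number $0$ is available, by a variant of the doubling trick of \cite{Fed}. If the degrees are at most $\Delta$, remove the leaves of cost zero and take copies of the rest indexed by the vertices of the $\Delta$-cube. If $v$ had $j$ such leaves, join its copies along the first $j$ directions of the cube. This multiplies the optimal value by $2^\Delta$.

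Suppose $k<K$ is available. Then $f(x)-f_{[k]}(x-1)<-k$ for some $f$ and $x$. Take a vertex with function $f$, with $x-1$ leaves of slope $-k$ and one more edge $e$. Its least cost without $e$ is $b:=f_{[k]}(x-1)-k(x-1)$. With $e$ and $y$ leaf edges its cost is
$$f(y+1)-ky\ \ge\ f_{[K]}(y)-K-ky\ \ge\ b-K\ ,$$
and for $y=x-1$ it is less than $b-k$. So it acts as a leaf of slope $-k'$ with $k<k'\le K$. Hence $K$ is available if it is finite, and otherwise arbitrarily large numbers are.

To simulate the window $f_{[K]}(x+j)$, attach $j$ leaves of slope $-K$ to a vertex with function $f$. By the first paragraph, which also applies with these leaves, we may replace each $f$ by $f_{[K]}$, and then some optimum contains all leaf edges. If $K=\infty$, use instead an available number exceeding the finitely many increments involved.
\end{proof}

Consider a function $h:\{0,1\}^X\to\R\cup\{\infty\}$. We call the elements of $X$ {\em ports} and the vectors $x\in\{0,1\}^X$ {\em states}. A degree function $g$ of arity $|X|$ is identified with $h(x)=g(|x|)$, where $|x|:=\sum x_i$. Given {\em levels} $\lambda\in\R^X$, a state is {\em optimal} if it minimizes $h(x)-\lambda x$. Two distinct states of finite value form a {\em strict pair} if they are the only minimizers of $h(x)-\lambda x$ in the smallest subcube containing both. By induction on their distance, any two optimal states are joined by a sequence of optimal states in which consecutive ones form strict pairs.

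Let $\W$ be a finite hereditary family. A {\em tie} is a real tuple $(t_1,\dots,t_k)$, $k\ge1$, such that for some $g\in\W$ of arity $k$ the optimal states at these levels are exactly ${\bf 0}$ and ${\bf 1}$. Its sum is an integer, and if $k\ge2$ then $\delta_k<t_i<\delta_1$ for all $i$. An {\em ascent} is a real number $t$ such that $\delta_i<t<\delta_{i+1}$ for two consecutive increments of a member of $\W$.

\begin{lemma}\label{pairs}
Let $x,y$ be a strict pair of $g\in\W$, differing on the set $D$. Either $x,y$ are comparable and the levels on $D$ form a tie, or they are incomparable, $|D|=2$, and both levels on $D$ equal the same ascent.
\end{lemma}
\begin{proof}
The comparable case holds by heredity. Suppose $x_i=y_j=1$ and $x_j=y_i=0$. Exchanging $i$ and $j$ in $x$ and in $y$ shows that $\lambda_i=\lambda_j$. So the exchange takes $x$ to a minimizer, which must be $y$. The other two states of the subcube are worse, which says that $\lambda_i$ is an ascent.
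\end{proof}

To {\em slide} two entries of a tie is to move them continuously, keeping their sum. The tuple remains a tie for a while. At the first moment it does not, a maximal chain of optimal states partitions it into two or more ties, and we say that it {\em splits}.

A {\em cell} is an open interval $(i,i+1)$ with $i\in\Z$. We can now state the criterion.

\begin{definition}\label{wild}
Let $\W$ be a finite hereditary family.
\begin{enumerate}
\item A {\em potential} is an odd function $\psi:\Z\to\R$ with $\sum\psi(t_i)\ge0$ for every integer tie and $\psi(t)\ge0$ for every integer ascent. An integer is {\em neutral} if all potentials vanish at it.
\item The {\em reflecting set} $R$ is the smallest union of cells which contains all noninteger ascents, and contains $t_2$ whenever $(t_1,\dots,t_k)$ is a tie with $-t_1\in R$ and $t_3,\dots,t_k$ neutral integers.
\item $\W$ is {\em wild} if some tie has at least three entries in $-R$ and all its other entries are neutral integers.
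\end{enumerate}
In Theorems \ref{main} and \ref{finite}, a family $\F$, or a function $f$ with $\F:=\{f\}$, is called {\em wild} if some finite hereditary $\W\subseteq\F^*$ is wild. In all cases {\em tame} means not wild.
\end{definition}

\noindent{\bf Example \ref{ex} continued.} {\em
For $x(x-1)(x-4)$ we have $K=4$, and $f_{[K]}$ has increments $0,-4,-2,4,4,\dots$. No tie has three or more entries, so $f$ is tame. For $x(x-2)(x-4)$ we have $K=3$ and increments $3,-3,-3,3,3,\dots$. All numbers in $(-3,3)$ are ascents and $(-\frac12,-\frac54,-\frac54)$ is a tie, so $f$ is wild. For the third function $K=1$ and the increments are $1,-1,-1,0,0,\dots$. The ties with several entries are the pairs with sum $0$ and the triples with sum $-1$, with entries in $(-1,1)$. So $R=(-1,0)$, no such triple lies in $-R$, and $f$ is tame.}

\section{Hardness of wild families}\label{hardness}

\begin{theorem}\label{hard}
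If a finite hereditary family $\W$ is wild then DSO$(\W)$ is NP-hard.
\end{theorem}
\begin{proof}
View a tie as a vertex carrying its function, with one half-edge for each entry, labeled by that level. We join two half-edges into an edge only if their levels are opposite. Call a half-edge {\em outer} if the negative of its level is an ascent. We first build from ties a connected simple graph $X$ with $k\ge3$ unjoined half-edges, all outer.

Start with a tie as in part 3 of Definition \ref{wild}, which we may take rational. The functions are integer valued, so a tie with exactly two noninteger entries remains a tie as they slide throughout their cells. By induction on the construction of $R$, each half-edge with level in $-R$ can thus be continued by a path of such ties ending in an outer half-edge. We get a tree $T$ with at least three outer half-edges, whose other unjoined half-edges have neutral levels.

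For integers $t>0$ let $\langle t\rangle$ be independent vectors, and put $\langle-t\rangle:=-\langle t\rangle$ and $\langle0\rangle:=0$. Consider the cone generated by $\sum\langle t_i\rangle$ for the integer ties and by $\langle t\rangle$ for the integer ascents. Its dual cone consists of the potentials, so by Farkas' lemma it contains $-\langle t\rangle$ for every neutral $t$. Clearing denominators, we find some copies of $T$ and some integer ties whose half-edges of integer level can be joined in pairs, except for some outer ones. (Double everything to pair those of level $0$.) The result may have loops and parallel edges. If it has $m$ edges, take $2m+1$ copies of each vertex and replace the $j$-th edge $uv$ by the edges $(u,i)(v,i+j)$, $i\in\Z_{2m+1}$. This graph is simple, and a component containing a copy of $T$ is the required $X$.

Number the outer half-edges of $X$ by $1,\dots,k$. A {\em connector of type $j$} is a vertex of degree two placed between the $j$-th outer half-edges of two copies of $X$. Both its levels equal the corresponding ascent, and it carries a window of arity two having this ascent. In any graph made of copies of $X$ and connectors, the levels cancel on each edge. So the cost of a subgraph is a constant plus the sum of the {\em excesses} of the vertices, the amounts by which they fail to minimize $g(|x|)-\lambda x$. A tie has excess zero exactly when all or none of its edges are chosen, and a connector exactly when one is. All nonzero excesses lie in a fixed interval $[a,b]$ with $a>0$.

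Let $r:=\lceil 6b/a\rceil+3$. A {\em torus} has copies $X_p^+,X_p^-$ of $X$ for $p\in\Z_{10r}^2$. The connectors of types $1$ and $2$ join $X^+_p$ to $X^-_{p+(1,0)}$ and $X^-_{p+(0,1)}$, and the others join $X_p^+$ to $X_p^-$. The {\em tile} $p$ consists of $X_p^+$, its connectors, and $X_p^-$. A torus has two subgraphs of excess zero, its {\em phases} $\sigma=0,1$, in which the edges at all $X^+_p$ have value $\sigma$ and those at all $X_p^-$ have value $1-\sigma$.

Given a graph $\Gamma$ of maximum degree three, take one torus for each vertex, and in it mark one tile for each incident edge, at mutual $\ell_\infty$ distance at least $3r$. For each edge of $\Gamma$, take the two connectors of type $3$ out of its marked tiles. Use one to join the two copies $X^+$ of these tiles and the other to join the two copies $X^-$.

Consider an optimal subgraph. Each torus has total excess at most $6b$, since resetting it to a phase affects at most six connectors outside it. So at most $r$ of its tiles are {\em bad}, that is, marked or of positive excess. Every other tile is in a phase, and adjacent such tiles are in the same phase. Hence all rows and columns without bad tiles share one phase $\sigma$. Four of them frame each marked tile within distance $r$, and resetting everything outside the frames to $\sigma$ does not increase the excess. We may therefore restrict to subgraphs in which each torus agrees with a phase, except on edges meeting tiles at distance less than $r$ from a marked tile.

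For given phases, the minimum excess of such a subgraph is a sum of independent terms, one for each edge of $\Gamma$. The term is $0$ if the two phases differ. If both equal $\sigma$ it is a constant $\eta_\sigma$. This constant is positive, since with zero excess the phase would propagate to both marked copies $X^+$ and violate the connector between them. Finally, let $\Gamma$ be obtained from a graph $\Gamma_0$ of maximum degree three by subdividing each edge twice. The path replacing an edge contributes $0$ if its ends have different phases, and $\min\{\eta_0,\eta_1\}$ otherwise. So the optimal value determines the maximum cut of $\Gamma_0$, which is NP-hard to compute \cite{Yan}.
\end{proof}

\section{The levels of a tame family}\label{levels}

In Sections \ref{levels}--\ref{networks}, $\W$ is a tame finite hereditary family and $M\geq1$ is an integer exceeding the absolute values of all its increments. Polynomial time means polynomial in $M$ and in the sizes of $\W$ and of the instance.

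Fix a potential $\psi$ which vanishes for $|t|\ge M$, and for $|t|<M$ vanishes only at neutral integers. A generic positive combination of potentials has this property. It can be found in polynomial time by the ellipsoid method \cite{GLS}. Indeed, $t_1\ge\dots\ge t_k$ is a tie of $g$ exactly when $t_1+\dots+t_j<g(j)-g(0)$ for $0<j<k$, with equality for $j=k$, so $\sum\psi(t_i)$ can be minimized over integer ties by dynamic programming. The same dynamic program, with two entries at midpoints of cells, computes $R$.

Extend $\psi$ linearly over each cell, let $N$ be the union of the cells on which it vanishes, and put
$$Z:=N\cap R\cap(-R),\quad P:=\{\psi>0\}\cup\big((N\cap R)\setminus(-R)\big),\quad L:=P\cup Z,\quad S:=\R\setminus(-P)\ .$$
The sets $P,-P,Z$ are disjoint open subsets of $(-M,M)$. So $S$ is closed and contains the closure $\bar L$. The ends of the components of $P,-P,Z$ are among the $O(M)$ {\em breakpoints}, by which we mean the integers in $[-M,M]$ and the isolated zeros of $\psi$. Tameness is used only in the next lemma.

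\begin{lemma}\label{structure}
\begin{enumerate}
\item No ascent is in $-P$, and every noninteger ascent is in $L$.
\item Suppose a tie has no entry in $P$. Then it has none in $-P$, and if it has an entry in $Z$ then it has exactly two noninteger entries, both in $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Integer ascents have $\psi\ge0$. Each end of the cell of a noninteger ascent is an ascent or an increment, and an increment is a tie with one entry. So $\psi\ge0$ at both ends, and the cell lies in $\{\psi>0\}$ or in $N\cap R$.

2. We first note that $\sum\psi(t_i)\ge0$ holds for every real tie. If a tie has a noninteger entry then it has two. Slide them in a direction which does not increase the sum, until one becomes an integer or the tie splits. The claim follows by induction on the {\em size} of the tie, its number of entries plus its number of noninteger entries.

Now take a tie with no entry in $P$. Then $\psi$ vanishes at all its entries, and its integer entries are neutral. Call a number {\em good} if it is in $N\cap(-R)$. Entries in $(-P)\cup Z$ are good, so assume that $t_1$ is good. Every noninteger entry is then in $N$, since otherwise sliding it slightly against $t_1$ would make $\sum\psi(t_i)$ negative.

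Suppose some noninteger entry is not good. After a small slide the tie has the following properties: all entries are neutral integers or in $N\setminus P$, and the good entries have a noninteger sum. Take a tie of least size with these properties. It has noninteger entries of both kinds, good and not good. If two are of the same kind, slide them until one becomes an integer or the tie splits. The sum of the good entries is unchanged modulo $1$, so the result, or one of its parts, is a smaller tie with the same properties. Hence there are just two noninteger entries, a good one and another one $t$. By the definition of $R$ we have $t\in R$. Since $t\in N\setminus P$, it is good, a contradiction.

So all noninteger entries of the original tie are good. By tameness there are exactly two. By the definition of $R$ both are in $R$, hence in $Z$.
\end{proof}

Write $t\sim t'$ if $t=t'$ or the interval between them lies in $\bar L$. The class of $t$ is a closed interval $[t^-,t^+]$, contained in $S$ if $t\in S$. Write $t\preceq t'$ if $t\le t'$ or $t\sim t'$. From now on $\lfloor t\rfloor$ and $\lceil t\rceil$ denote the nearest points of $S$ weakly below and above $t$. All this notation applies to vectors coordinatewise.

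A pair $(t,-t)$ has at most one entry outside $S$. If $t\notin S$, to {\em round the pair up} is to replace it by $(\lceil t\rceil,-\lceil t\rceil)$, and pairs inside $S$ are left alone. Since $(-\lceil t\rceil,-\lfloor t\rfloor)\subseteq P$, the result is equivalent to $(\lceil t\rceil,\lceil -t\rceil)$. Rounding down is defined in the same way.

\section{Thresholds and clipping}\label{thresholds}

Fix an instance of DSO$(\W)$. Its {\em ports} are the incident pairs $a=(v,e)$. Let $A$ be the set of ports, and let $\bar a$ be the port at the other end of the edge of $a$. Given $w\in\R^A$, give each port $b$ the level $-w_{\bar b}$, and define the {\em threshold} of $a=(v,e)$ by
$$\theta_a(w)\ :=\ \min_{x_a=1}\Big(f_v(|x|)+\sum_{b\ne a}w_{\bar b}x_b\Big)-\min_{x_a=0}\Big(f_v(|x|)+\sum_{b\ne a}w_{\bar b}x_b\Big)\ ,$$
where $x$ runs over the states of $v$. This is the usual min-sum recursion, which also underlies the algorithm for trees in \cite{MO}. Some optimal state has $x_a=0$ exactly when the level of $a$ is at most $\theta_a(w)$, and some has $x_a=1$ exactly when it is at least $\theta_a(w)$. Always $|\theta_a(w)|<M$, so $w_{\bar b}\le-M$ forces $x_b=1$ and $w_{\bar b}\ge M$ forces $x_b=0$. As a function of one coordinate, $\theta_a$ is continuous, has slope $1$ or slope $-1$ on one possibly empty interval, and is constant on both sides of it.

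\begin{lemma}\label{monotone}
\begin{enumerate}
\item If $w\in S^A$ then $\theta(w)\in S^A$.
\item If $w,w'\in S^A$ and $w\preceq w'$ then $\theta(w)\preceq\theta(w')$.
\item For all $w\in\R^A$ we have $\theta(\lfloor w\rfloor)\preceq\lfloor\theta(w)\rfloor$ and $\lceil\theta(w)\rceil\preceq\theta(\lceil w\rceil)$.
\item Let $c\in S^A$. If $w\ge c^-$ then $\theta(w)\ge\theta(c)^-$, and if $w\le c^+$ then $\theta(w)\le\theta(c)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Give $a$ the level $t:=\theta_a(w)$. Then some strict pair of optimal states differs at $a$. The other levels are not in $P$, so $t\in-P$ would contradict Lemmas \ref{pairs} and \ref{structure}.

2. Vary one coordinate $u=w_{\bar b}$, keeping the others in $S$. Let $u$ be inside the interval of nonzero slope, assume $t:=\theta_a(w)$ is not an integer, and again give $a$ the level $t$. A strict pair of optimal states differing at $a$ also differs at $b$, in the same direction if the slope is $1$ and in the opposite direction if it is $-1$. In the second case $t$ is an ascent, so $t\in L$. In the first case $t$ and $-u$ are entries of a tie, and Lemma \ref{structure} shows that $u\in L$ implies $t\in L$. So as $u$ grows, $\theta_a$ can decrease only within a class, and while $u$ stays in a class so does $\theta_a$.

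3. Since $\theta_a$ is monotone in each coordinate separately, $\theta_a(w)$ lies between its values at two corners of the box $[\lfloor w\rfloor,\lceil w\rceil]$. Apply parts 1 and 2 to these corners.

4. If $w\ge c^-$ then $\lfloor w\rfloor\succeq c$, so parts 2 and 3 apply. The other claim is symmetric.
\end{proof}

The {\em clipping} of a function $h$ to intervals $J_a=[p_a,q_a]$, one for each port, is
$$\hat h(x)\ :=\ \min_y\big(h(y)+\lambda^x(x-y)\big),\qquad \lambda^x_a:=q_a\ \mbox{ if }x_a=1,\quad \lambda^x_a:=p_a\ \mbox{ if }x_a=0\ .$$
Clipping again to smaller intervals is the same as clipping to them directly. A {\em marginal} at $a$ is the change in value when $x_a$ is raised from $0$ to $1$. The marginal of $\hat f_v$ at $a$ is the point of $J_a$ nearest to the threshold of $a$ at the levels $\lambda^x$.

Call $\ell\in\R^A$ a {\em lower bound} if $\ell_a+\ell_{\bar a}\le0$ for all $a$, and $w\ge\ell$ implies $\theta(w)\ge\ell$. Call $r$ an {\em upper bound} if $r_a+r_{\bar a}\ge0$ for all $a$, and $w\le r$ implies $\theta(w)\le r$.

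\begin{lemma}\label{clip}
\begin{enumerate}
\item If $\ell$ is a lower bound and $\ell_a+\ell_{\bar a}=0$, then some optimal subgraph omits the edge of $a$. If $r$ is an upper bound and $r_a+r_{\bar a}=0$, then some optimal subgraph contains it.
\item If $\ell\le r$ are a lower and an upper bound, then clipping every $f_v$ to the intervals $J_a:=[\ell_a,r_a]\cap[-r_{\bar a},-\ell_{\bar a}]$ preserves the optimal value.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h_v(x):=\min_{y\le x}\big(f_v(|y|)-\sum_a\ell_{\bar a}(x_a-y_a)\big)\le f_v(|x|)$. Each marginal of $h_v$ at $a$ equals $\min\{\theta_a(w),-\ell_{\bar a}\}$ for some $w\ge\ell$, so it is at least $\ell_a$. Take an optimal subgraph for the functions $h_v$ with fewest edges. If $h_v<f_v$ at its state, then one of its edges has marginal $-\ell_{\bar a}$ at a port $a$ of $v$. The marginal at $\bar a$ is at least $\ell_{\bar a}$, so the edge could be deleted, a contradiction. Hence this subgraph is optimal for the $f_v$, with the same value. It also has no edge with $\ell_a+\ell_{\bar a}=0$, as such an edge could be deleted too. This and the symmetric argument prove part 1.

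Next let $h'_v(x):=\min_{y\ge x}\big(h_v(y)+\sum_a r_{\bar a}(y_a-x_a)\big)$, which is the clipping of $f_v$ to the intervals $[-r_{\bar a},-\ell_{\bar a}]$. The thresholds at the corners lie in $[\ell_a,r_a]$, and $J_a\neq\emptyset$, so all marginals of $h'_v$ at $a$ lie in $J_a$. Thus $h'_v$ is also the clipping to the $J_a$. Its marginals at $a$ are at most $r_a$, so the same argument, applied to an optimum with most edges, shows that the $h'_v$ and the $h_v$ have the same optimal value.
\end{proof}

The following algorithm finds bounds that lie in a single class at every port. Step 3 solves the dual of the basic linear relaxation, see \cite{Wer}. A set of edges is identified with its set of ports.

\medskip\noindent{\bf Algorithm for locating the levels.}
\begin{enumerate}
\item Set $U:=F$ and $c_a:=-M$ for all $a$.
\item While some $a\notin U$ has $\theta_a(c)\succ c_a$, let $t:=\theta_a(c)^-$. If $-t\sim c_{\bar a}$, set $(c_a,c_{\bar a}):=(t,-t)$. Otherwise report that the edge of $a$ can be omitted, and stop.
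\item Maximize $\sum_v\min_x\big(f_v(|x|)-\sum_a\mu_ax_a\big)$ over all $\mu\in\R^A$ with $\mu_{\bar a}=-\mu_a$ which agree with $c$ outside $U$. Duality gives a probability distribution on the optimal states of each vertex, such that the two ports of each edge of $U$ have value $1$ with the same probability. Let $U_1$ be the set of edges of $U$ for which this probability is $1$.
\item If $U_1\ne U$, then on $U\setminus U_1$ let $(c_a,c_{\bar a})$ be the pair $(\mu_a,\mu_{\bar a})$ rounded up, set $U:=U_1$, and return to step 2.
\item Otherwise, on $U$ let $(c_a,c_{\bar a})$ be the pair $(\mu_a,\mu_{\bar a})$ rounded down.
\item While some $a$ has $\theta_a(c)\prec c_a$, let $t:=\theta_a(c)^+$. If $-t\sim c_{\bar a}$, set $(c_a,c_{\bar a}):=(t,-t)$. Otherwise report that the edge of $a$ can be included, and stop. When no such $a$ remains, output $c$.
\end{enumerate}

\begin{theorem}\label{locate}
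In polynomial time we can either decide one edge consistently with some optimal subgraph, or find intervals $J_a=-J_{\bar a}$ such that clipping to them preserves the optimal value, each $J_a$ is disjoint from $P$, and each is a component of $\bar Z$ or a single point outside $Z$.
\end{theorem}
\begin{proof}
Until step 5 we maintain that $c\in S^A$, that $c=-M$ on $U$ and $c_{\bar a}=-c_a$ elsewhere, and that $\theta(c)\succeq c$. By Lemma \ref{monotone} this makes $c^-$ a lower bound, and the updates of step 2 preserve it. If step 2 stops then $t>-c^-_{\bar a}$. Raising the entry $a$ of $c^-$ to $-c_{\bar a}^-$ then leaves a lower bound, so the report is correct by Lemma \ref{clip}.

We will use that an optimal state stays optimal when levels of ports where it has value $1$ are raised. In step 4, let $w$ be $\mu$ with the entries on $U_1$ replaced by $-M$. For $a\in U\setminus U_1$, some optimal state at the levels $\mu$ has value $0$ at $a$ and $1$ on $U_1$. Hence $\theta_a(w)\ge\mu_a$. As this holds for $\bar a$ too, $|\mu_a|<M$. The new $c$ is equivalent to $\lceil w\rceil$. So $\theta_a(c)\succeq c_a$ holds on $U\setminus U_1$ by part 3 of Lemma \ref{monotone}, and persists elsewhere by part 2.

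In step 5 every vertex has a state with value $1$ on $U$ which is optimal for $w=\mu$, and hence for $w=\lfloor\mu\rfloor$. We claim that $\theta(\lfloor\mu\rfloor)\preceq\lfloor\mu\rfloor$. For $a\in U$ we have $\theta_a(\mu)\le\mu_a$, and part 3 of Lemma \ref{monotone} applies. Let $a\notin U$, and let $c$ be the vector before the step. If the state has value $1$ at $a$ then $\theta_a(\lfloor\mu\rfloor)\le c_a$. If it has value $0$, then forcing value $1$ on $U$ leaves the second minimum in the definition of $\theta_a$ unchanged and does not decrease the first. So $\theta_a(\lfloor\mu\rfloor)\le\theta_a(c)\sim c_a$, proving the claim. Thus step 6 starts with $\theta(c)\preceq c$, and it is correct by the argument for step 2 with the order reversed.

The output satisfies $\theta(c)\sim c$ and $c_{\bar a}=-c_a$, so $c^-$ is a lower bound and $c^+$ is an upper bound. Let $J_a$ be as in Lemma \ref{clip}. It is the intersection of the class of $c_a$ with the negative of the class of $-c_a$, and so avoids $P$. Since $L\cap(-L)=Z$, it is a component of $\bar Z$ or a point outside $Z$.

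Step 3 is executed at most $|F|+1$ times, and is solved by the ellipsoid method, with separation by sorting. Its constraint matrix has entries $0,\pm1$, so each basic solution adds only polynomially many bits to a common denominator. In an update of step 2 or 6, the number $t\in S$ is an end of its class and $-t\in\bar L$, so $t$ is a breakpoint. Classes move in one direction only, so each execution of these steps makes $O(M|F|)$ updates.
\end{proof}

\section{Thin functions}\label{thin}

Call $h:\{0,1\}^X\to\R\cup\{\infty\}$ {\em thin} if every strict pair, at any levels, differs in at most two ports. These are the valuated $\Delta$-matroids of \cite{CCLV}, in the form used in \cite{SX}. To {\em pin} a port is to fix its value. To {\em absorb} it is to give it a level and minimize over its value. To {\em glue} two ports is to minimize over a common value of both. The next lemma is a valued version of the composition of $\Delta$-matroids \cite{BC}.

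\begin{lemma}\label{closure}
Thinness is preserved by adding linear functions, complementing ports, direct sums, pinning, absorbing and gluing. If $h(x,i,j)$ is thin and $A_{ij}(\lambda):=\min_x(h(x,i,j)-\lambda x)$, with $A_{00}$ and $A_{11}$ finite, then $A_{11}-A_{00}$ is $2$-Lipschitz in the maximum norm.
\end{lemma}
\begin{proof}
The first four operations are immediate. A strict pair after absorbing lifts to a strict pair before, by taking closest minimizing lifts.

For generic $\lambda$ each finite $A_{ij}$ has a unique minimizer $x^{ij}$. If $A_{10}$ is finite then, for suitable levels of the last two ports, $(x^{10},1,0)$ forms a strict pair with $(x^{00},0,0)$ and with $(x^{11},1,1)$. So $x^{00}$ and $x^{11}$ differ in at most two ports. The same holds if $A_{01}$ is finite. If neither is, then $(x^{00},0,0),(x^{11},1,1)$ form a strict pair for suitable levels, and $x^{00}=x^{11}$. As the gradient of $A_{11}-A_{00}$ is $x^{00}-x^{11}$, the Lipschitz claim follows.

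Now let $x,y$ be a strict pair of the glued function, and pin the ports where they agree. If both are attained with the same common value, they are a strict pair of a pinning of $h$. Otherwise they are the unique minimizers in $A_{00}$ and $A_{11}$, also at nearby generic levels. In both cases they differ in at most two ports.
\end{proof}

In this section and the next, degree functions may be rational valued, and may equal $\infty$ outside an interval of degrees. A {\em contact point} of $g$ on an interval, by default its whole domain, is an integer where $g$ meets its lower convex envelope on that interval. The ties of a window form a convex set invariant under permutations. So a window has a tie exactly when all its inner values lie strictly above its chord. By Lemma \ref{pairs}, $g$ is therefore thin exactly when on no interval two consecutive integers fail to be contact points.

Thin degree functions are handled by the local search of Dudycz and Paluch \cite{DP}. We use the following result of Kobayashi \cite[Lemma 3.4 and Example 1.3]{Kob}. {\em Suppose a linear function of the degrees is minimized over the subgraphs of a graph with $m$ edges, subject to lists $B_v$ which skip no two consecutive integers. For every feasible $G$ there is a feasible $G'$ which closes at least a fraction $1/m$ of the gap to the optimum, such that for all but at most two vertices $v$, the closed interval between $d_v(G)$ and $d_v(G')$ contains no two consecutive integers of $B_v$.}

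\begin{proposition}\label{factor}
Degree sequence optimization over multigraphs with rational edge weights and thin degree functions $g_v$ is solvable in time polynomial in the binary length of the input.
\end{proposition}
\begin{proof}
Feasibility is an ordinary factor problem, so let $G$ be feasible. Call $j$ a {\em bump} of $g_v$ if $2g_v(j)>g_v(j-1)+g_v(j+1)$. Let $I_v$ be the maximal progression of difference two through $d_v(G)$ which skips only bumps. If $j-2,j,j+2\in I_v$ then thinness makes $j$ a contact point on $[j-2,j+2]$, so $g_v$ is convex on $I_v$. Prescribe the degrees of two vertices and restrict every other $v$ to $I_v$. This is a minimum cost factor problem \cite{Sch}: require degree $\max I_v$, and add loops at $v$ whose costs are the successive differences of $g_v$ down along $I_v$. Replace $G$ by the best result over all prescriptions, and repeat.

Let $G^*$ be optimal, and let $B_v$ be the set of contact points of $g_v$ on the interval between $d_v(G)$ and $d_v(G^*)$. On $B_v$ the chord of $g_v$ is an upper bound for $g_v$, exact at both ends. Apply Kobayashi's result to these lists and chords, after subdividing each edge twice by vertices with list $\{0,2\}$ which carry its weight. Integers skipped by $B_v$ are bumps, so $G'$ is among the subgraphs searched. Each round thus closes an inverse polynomial fraction of the gap, and polynomially many rounds suffice.
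\end{proof}

We return to the intervals of Theorem \ref{locate}. Call a port {\em live} if $J_a$ is not a point. At any other port $\hat f_v$ has a constant marginal, and these cancel on each edge. So we delete those edges and regard $\hat f_v$ as a function of its live ports. Group them by their intervals into $X_1,\dots,X_r$, from the highest interval to the lowest. Let $k_i:=|X_i|$, and let $n_i$ be the number of ports of value $1$ in $X_i$. Put
$$\kappa\ :=\ \max\{0,\min\{\delta_{\max},-\delta_{\min}\}\}\ ,$$
where $\delta_{\max},\delta_{\min}$ are the extreme increments in $\W$. Then $Z\subseteq[-\kappa,\kappa]$. Square brackets around a condition denote its indicator.

\begin{lemma}\label{form}
Up to an additive constant,
\begin{equation}\label{normal}
\hat f_v\ =\ \sum_{i=1}^r g_i(n_i)\ +\ \sum_{i=1}^{r-1}q_i\,[n_i=k_i]\,[n_{i+1}=0]\ ,
\end{equation}
with thin integer valued degree functions $g_i$ and integers $0\le q_i\le2\kappa$, all computable in polynomial time. If $q_i>0$ then $k_i-1$ is a contact point of $g_i$ and $1$ is a contact point of $g_{i+1}$. If $q_{i-1},q_i>0$ then $k_i\ge2$.
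\end{lemma}
\begin{proof}
We begin with the following property.

\smallskip\noindent$(*)$ {\em At levels $\lambda_a\in J_a$, no strict pair of $f_v$ differs in three ports whose levels are interior to their intervals.}

\smallskip\noindent
Otherwise small slides give a tie with no entry in $P$ and three in $Z$, contrary to Lemma \ref{structure}.

It follows that $\hat f_v$ is thin. Indeed, let $x,y$ be a strict pair of $\hat f_v$ differing on $D$, with $|D|\ge3$. Each level on $D$ lies strictly between two marginals, so it is interior to its interval. Clipping at such ports does not change the optimal states. So $x,y$ give a strict pair of $f_v$ with the other ports absorbed at the levels $\lambda^x$, and its lift contradicts $(*)$.

Also, all marginals of $\hat f_v$ at live ports are integers. A noninteger one would be a threshold lying in $Z$ while no other level does, contrary to Lemmas \ref{pairs} and \ref{structure}.

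We prove \eqref{normal} by induction on $r$, the case $r\le1$ being clear. Let $g$ be $f_v$ with the ports that are not live absorbed at their levels, and let $k:=k_1$. Let $\Lambda_y$ be the sum of the $y$ largest levels of live ports, and put
$$T_y:=g(y)-\Lambda_y+\Lambda_k,\qquad \alpha:=\min_{y<k}T_y,\qquad\beta:=\min_{y\ge k}T_y\ .$$
On the box $\prod J_a$, the function $\alpha$ depends only on the levels in $X_1$ and is nondecreasing, while $\beta$ depends only on the others and is nonincreasing. Up to an affine function of the $n_i$, the value $\hat f_v(x)$ is $\min\{\alpha,\beta\}$ at the corner $\lambda^x$. Let $c_0:=\max\{\min\alpha,\min\beta\}$ and $c_1:=\min\{\max\alpha,\max\beta\}$, and write
$$\min\{\alpha,\beta\}\ =\ \min\{\alpha,\beta,c_0\}+\max\{\min\{\alpha,\beta\}-c_0,0\}\ .$$
The first term involves only one of $\alpha,\beta$, since the other is always at least $c_0$. If $c_1\le c_0$ the second term vanishes, so assume $c_0<c_1$, and note that $T_k=g(k)\ge c_1$.

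If $c_0<\alpha<c_1$ then $\alpha=T_{k-1}$. Otherwise we could choose interior levels with $\alpha=\beta<\min\{T_{k-1},T_k\}$. The optimal degrees would then skip both $k-1$ and $k$, and a sequence of strict pairs crossing this gap would contradict $(*)$. Likewise, if $c_0<\beta<c_1$ then $\beta=T_{k+1}$. Let $\bar\alpha,\bar\beta$ be the truncations of $\alpha,\beta$ to $[c_0,c_1]$. On the connected set where some level in $X_1$ is at its lower end, $T_{k-1}$ is constant. So there the continuous function $\bar\alpha$ takes at most three values, and hence it equals $c_0$ throughout. In the same way $\bar\beta=c_0$ when some level in $X_2$ is at its upper end, and $\bar\beta=c_1$ when all of them are at their lower end. At the corners, the second term is therefore $(c_1-c_0)[n_1=k_1][n_2=0]$.

The rest of $\hat f_v$ is a function of $n_1$ plus the pinning of $\hat f_v$ at $n_1=0$. This pinning is the clipping of $g$ with $X_1$ absorbed at its lower end, to which induction applies. This proves \eqref{normal}.

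Pinning the earlier groups to $0$ and the later ones to $1$ leaves $g_i$ plus a constant, so $g_i$ is thin and may be taken integer valued. Each $q_i$ is a difference of two marginals at one port, so it is an integer not exceeding $2\kappa$. All of them are read off from values of $\hat f_v$, which are found by sorting.

Suppose $q_i>0$ and $k_i-1$ is not a contact point of $g_i$, so that it is a bump. Then some pinning of $\hat f_v$ equals $-bxy+q_ixy(1-z)$ with $b>0$, up to affine terms. After adding $\frac12(b-\zeta)(x+y)+\zeta z$ with small $\zeta>0$, its only minimizers are ${\bf 0}$ and ${\bf 1}$, contradicting thinness. The claim on $g_{i+1}$ is symmetric. Finally, if $q_{i-1},q_i>0$ and $k_i=1$, then some pinning equals $\frac12q_{i-1}|x-y|+\frac12q_i|y-z|$ up to affine terms, and this is not thin either.
\end{proof}

\section{Networks with guards}\label{networks}

It remains to eliminate the product terms in \eqref{normal}. We do so in a class of problems which is closed under the steps of our recursion.

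A {\em block} is a vertex with a thin degree function $g$ of its ordinary ports, finite on an interval $[l,k]$. It may also have an {\em upper guard}, an extra port which must have value $1$ if the degree is $k$, and a {\em lower guard}, which must have value $1$ if the degree is $l$. We require that $k-1$ be a contact point if there is an upper guard, that $l+1$ be one if there is a lower guard, and that $k-l\ge2$ if there are both. A {\em joint} $j$ is a vertex with two ports $s,s'$ and cost
$$\eps(s+s'-1)+p_jss',\qquad \eps,p_j\ge0\ .$$
A {\em network} is a multigraph of blocks and joints, with edge weights, in which each guard is attached to a joint by an edge of weight zero. Its optimal value is denoted by $\Phi(p,\eps)$. By Lemma \ref{form}, the clipped problem is that of computing $\Phi(q,0)$ for a network with a block for each $g_i$ and a joint for each $q_i>0$.

\begin{lemma}\label{block}
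Every block is a thin function of all its ports.
\end{lemma}
\begin{proof}
Consider a strict pair differing in at least three ports. As $g$ is thin, it differs at a guard, say the upper one. Raising a guard is always feasible, so each guard where the pair differs has negative level, and has value $1$ only when it must. So the ordinary parts $x,y$ satisfy $|x|<|y|=k$, and form a strict pair of a function obtained from $g$ by raising its end values. They are thus comparable, and all degrees strictly between $|x|$ and $k$ lie strictly above the chord. Since $k-1$ is a contact point, $|x|=k-1$. A lower guard, if present, is needed in neither state because $k-1>l$. So the pair differs in two ports only.
\end{proof}

A joint is obtained from the thin constraint $s+s'+t_j=1+o_j$ by minimizing over two further ports, $o_j$ of cost $p_j+\eps$ and $t_j$ of cost $-\eps$. By Lemmas \ref{closure} and \ref{block}, a network therefore defines a thin function of the ports $o_j,t_j$, and of any other ports that we leave unglued.

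The next lemma is the key step. It removes a guard, using only optimal values at slightly smaller prices.

\begin{lemma}\label{guard}
Let $\eps\ge\frac14$ and $p'_j:=\max\{p_j-\frac1{16},0\}$. Given a network with a guard, we can construct a network with one guard less and the same optimal value at $p$, using the optimal values at $p'$ of at most three networks with one guard less. All these networks have the same joints and $O(1)$ additional vertices.
\end{lemma}
\begin{proof}
By symmetry consider an upper guard $s$ of a block $g$ with domain $[l,k]$ and ordinary ports $x$. Let $\pi$ range over the segment from $p'$ to $p$, and let $A_0(\pi),A_1(\pi)$ be the optimal values with $s$ pinned to $0$ and to $1$. These are values of networks without this guard: pin the port of the joint by a pendant block, and for $s=0$ remove $k$ from the domain. By Lemma \ref{closure}, if both are finite then $A_1-A_0$ varies by at most $\frac18$ on the segment. So if $A_1(p')\ge A_0(p')+\frac18$, we pin $s$ to $0$ and are done.

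Otherwise $A_1<A_0+\eps$ on the whole segment. A solution with $s=1$ and $|x|<k$ saves at least $\eps$ by lowering $s$, so it costs more than $A_1$. For $0\le i<k-l$, let $G_i(\pi)$ be the optimal value of the network without the block, subject to $s=1$ and $|x|=k-i$. Then
\begin{equation}\label{compete}
G_i+g(k-i)\ >\ G_0+g(k)\ =\ A_1\qquad\mbox{for }\ 0<i<k-l\ .
\end{equation}

Replace the block by one of cost $g(|x|-s)$, subject to $l\le|x|-s\le k-1$, where the lower guard, if any, now applies to $|x|-s=l$. This is a block with one more ordinary port $1-s$, attached to the joint through a vertex of degree two which must have degree one. It has no upper guard. With $s=0$ the optimal value is still $A_0$. Let $C(\pi)$ be the optimal value with $s=1$. We claim that $A_1-C$ is constant on the segment. Giving the edge $s$ the weight $A_1(p')-C(p')$ then proves the lemma.

Let $\check g$ be the convex envelope of $g$, and for $\sigma\ge0$ let
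$$C_\sigma(\pi)\ :=\ \min_{0\le i<k-l}\big(G_i(\pi)+\check g(k-1-i)+\sigma i\big)\ .$$
If $i>0$ and $k-i$ is a contact point, then \eqref{compete} and convexity give $G_i+\check g(k-1-i)>G_0+\check g(k-1)$. So every minimizer has $i=0$ or $k-i$ not a contact point. Since $g$ is thin and $k-1$ is a contact point, no two such $i$ are consecutive, and for each of them $k-1-i$ is a contact point. If there is a lower guard then also $k-1-i\ne l$, by the requirements on blocks. Hence $C_0=C$, while $C_\sigma=A_1-g(k)+g(k-1)$ for large $\sigma$.

Now put in place of the block the thin constraint $|x|+|u|=k$, with new ports $u_j$ of cost $\check g(k-1-j)-\check g(k-j)+\sigma$ for $0<j<k-l$. By convexity, $C_\sigma(\pi)$ is the optimal value of the resulting thin function of the ports $u$ and $o$, and in each optimal state $|u|$ is a minimizer $i$. If two optimal states have different $|u|$, then so do two that form a strict pair. These differ in $|u|$ by at least two, so they agree on $o$. The equality of their costs does not involve $\pi$, and it confines $\sigma$ to a finite set. For all other $\sigma$ the optimal $|u|$ is unique at each $\pi$, so by continuity it is the same along the whole segment. It equals $\partial C_\sigma/\partial\sigma$, and integrating over $\sigma$ proves the claim.
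\end{proof}

\begin{theorem}\label{algorithm}
For a tame finite hereditary family $\W$, DSO$(\W)$ is solvable in time $n^{O(\kappa)}$ times a polynomial in $n$, $M$ and the size of $\W$.
\end{theorem}
\begin{proof}
By heredity, deciding an edge gives a smaller instance, so it suffices to compute optimal values. Apply Theorem \ref{locate} until it returns intervals, and then Lemma \ref{form}. We need $\Phi(q,0)$ for a network with integer data and $q_j\le2\kappa$.

The function $\Phi(q,\eps)$ is the minimum of an integer valued thin function of $o,t$ plus $\eps(|o|-|t|)$. Where its slope in $\eps$ changes, some strict pair of optimal states differs in $|o|-|t|$ by one or two, so $2\eps\in\Z$. Hence $\Phi(q,0)=2\Phi(q,\frac14)-\Phi(q,\frac12)$.

For $\eps\in\{\frac14,\frac12\}$ we compute $\Phi(p,\eps)$ recursively. If $p=0$, each joint falls apart into two pendant vertices. Absorbing the guards then leaves thin degree functions, and Proposition \ref{factor} applies. If $p\ne0$, remove the guards one at a time by Lemma \ref{guard}, making recursive calls at $p'$. Joints are degree functions of arity two, hence thin, so Proposition \ref{factor} applies to the final network.

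The recursion has depth at most $32\kappa$, and each call makes $O(|F|)$ further calls. Any network that occurs arises from the first one by $O(|F|)$ removals of guards. Each removal keeps all numbers in $\frac1{16}\Z$ and multiplies the sum of their absolute values by at most a constant. So all these networks have polynomial binary length.
\end{proof}

\section{The dichotomy}\label{end}

\begin{proof}[Proof of Theorems \ref{main} and \ref{finite}]
In the wild case, Theorem \ref{hard} and Proposition \ref{hereditary} give hardness over graphs of bounded degree.

If $\F$ is finite with finite domains then $\F^*$ is finite, and in the tame case Proposition \ref{hereditary} and Theorem \ref{algorithm} apply. The number $K$, the neutral integers and $R$ are computable. Wildness is then tested by one system of linear equations and strict inequalities for each window and each assignment of cells and integers in $[-M,M]$ to its ports.

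Let $f:\N\to\Z$ be tame. If the increments of $f_{[K]}$ are bounded above or bounded below, apply Theorem \ref{algorithm} to the windows of $f_{[K]}$ on $\{0,\dots,n-1\}$. Their parameter $\kappa$ is bounded independently of $n$. If the increments are unbounded in both directions, then every noninteger is an ascent of some window. A tie with three or more entries could be slid so that no entry is an integer, and would make $f$ wild. So all windows of $f_{[K]}$ are thin, and Proposition \ref{factor} applies.

Finally, a rational polynomial becomes integer valued after scaling, and its values on $0,\dots,n-1$ are polynomially bounded.
\end{proof}

For polynomials with positive leading coefficient the criterion takes a simple form.

\begin{corollary}
Let $f$ be an integer valued polynomial of degree at least two with positive leading coefficient. If some window of $f_{[K]}$ of arity at least three has all inner values strictly above its chord, then DSO$(f)$ is NP-hard. Otherwise it is polynomial time solvable.
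\end{corollary}
\begin{proof}
Such a window exists exactly when some tie has at least three entries, so without one $f$ is tame. Suppose there is one. The increments of $f$ are bounded below, so $K<\infty$, and $K>0$ since $f_{[K]}$ is not constant. By minimality of $K$, some $x$ has $f(x)-f_{[K-1]}(x-1)\le-K$, so $f_{[K]}$ has the increment $-K$ at $x$. All its sufficiently late increments equal $K$. So every noninteger in $(-K,K)$ is an ascent. The entries of the tie lie in this interval, and small slides make them nonintegers. Hence $f$ is wild.
\end{proof}

Our exponent depends on $f$ only through the recursion of Section \ref{networks}. Also, wildness of a function on $\N$ has a finite witness, but we have no general bound on its size. This leaves two questions.

\begin{question}
Can all tame functions be handled with one absolute exponent? Is it decidable whether a given polynomial with negative leading coefficient is tame?
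\end{question}

\end{document}
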